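# SGD With Bounded Iterates Can Cycle Forever: Sharp Thresholds in Dimension and Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost sure convergence of stochastic gradient descent (SGD) on non-convex problems is classically proved in one of two ways. Either the step sizes are square summable, or the iterates are bounded and Sard's theorem applies, which calls for $d$ derivatives in dimension $d$. We show that bounded iterates alone are not enough. We consider non-increasing step sizes with $\sum\eta_t=\infty$ and $\sum\eta_t^p<\infty$ for some $p$. For each $d\ge3$ and each such schedule with $\sum\eta_t^2=\infty$, we construct an objective on $\mathbb R^d$ that has a Lipschitz gradient and is quadratic outside a ball. With two-valued additive noise along one axis, the iterates are always bounded. Yet, with probability as close to one as desired, the gradient does not tend to zero and the objective value does not converge. Together with classical results, this shows that SGD converges on all smooth problems that have bounded noise and are quadratic outside a ball if and only if $d\le2$ or $\sum\eta_t^2<\infty$. For steps of order $t^{-1/3}$ the objective can have any Hölder smoothness below $d$, so the smoothness required by the Sard argument is also sharp.

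## 1 Introduction

Consider the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{F(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\}.\tag{1}$$

Nguyen et al. (2018) proved that SGD converges with probability one when $F$ is strongly convex and the $f_i$ are smooth, without assuming bounded stochastic gradients. Their step sizes satisfy the conditions of Robbins and Monro (1951),

$$\sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty.\tag{2}$$

Later work has continued to weaken the bounds placed on the noise (Fazla et al., 2026; Wu, 2026). We ask the opposite question. Suppose that $F$ is strongly convex outside a ball, so that the iterates and their stochastic gradients really are bounded. Does this remove the need for the second condition in (2), which excludes the common choice $\eta_t\asymp t^{-1/2}$?

Under (2) and bounded variance, Bertsekas and Tsitsiklis (2000) show that $\nabla F(w_t)\to0$ for every smooth $F$ that is bounded below. The ODE method (Ljung, 1977; Benaïm, 1999) allows much larger steps when the iterates are bounded, but it needs the critical values of $F$ to have empty interior. This is usually obtained from Sard's theorem. For example, Mertikopoulos et al. (2020) and Jin et al. (2025) assume that $F$ is $d$ times differentiable, which is a strong requirement when $d$ is the number of parameters of a model.

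With less smoothness, a function can be non-constant along an arc of critical points (Whitney, 1935), and a gradient flow on $\mathbb R^3$ can have non-critical chain recurrent points (Hurley, 1995). These examples show that the ODE proof breaks down. They do not show that SGD fails, because unbiased noise has no evident reason to push the iterates up such an arc.

The related negative results that we know concern other settings. Ríos-Zertuche (2022) gives Whitney-like examples for the subgradient method on non-smooth functions. H. H. Nguyen et al. (2026) obtain divergence to infinity for non-expansive maps with multiplicative noise. Kong (2026) studies non-convergence of the iterates for definable objectives, and Ziyin et al. (2021) study large constant steps.

### 1.1 Contribution

All results concern non-increasing steps with $\sum\eta_t=\infty$ and $\sum\eta_t^p<\infty$ for some $p$. The problems have bounded noise and an objective that is quadratic outside a ball.

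- For $2\le k<d$ and every schedule with $\sum\eta_t^{3-2/k}=\infty$, we construct a $k$-smooth problem with two components on which SGD fails to converge with high probability (Theorem 1).
- For problems with Lipschitz gradients, convergence is guaranteed **if and only if $d\le2$ or $\sum\eta_t^2<\infty$** (Theorem 2).
- For $k$-smooth problems, convergence is guaranteed for all these schedules **if and only if $k\ge d$** (Theorem 3).

The positive halves of Theorems 2 and 3 are classical. The negative halves are our contribution.

The construction combines two known ideas. One is Whitney's self-similar function. The other is the flashing ratchet of statistical physics (see Reimann, 2002), which turns unbiased fluctuations into directed motion. A noise-driven motor for SGD also appears in Li et al. (2022), where it moves along a manifold of minimizers. Here, ratchets of decreasing size carry the iterates up a Whitney arc. The iterates then slide down a fixed slope and start again.

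### 1.2 Organization

Section 2 states the results and Section 3 constructs the objective. The proofs are in the supplementary material.

## 2 Convergence of SGD With Bounded Iterates

> **Algorithm 1 (SGD).** Given $w_0$, for $t=0,1,\dots$, draw $i_t$ uniformly and independently from $\{1,\dots,n\}$ and set $w_{t+1}=w_t-\eta_t\nabla f_{i_t}(w_t)$.

**Assumption 1 (Diminishing steps).** The steps are deterministic, positive and non-increasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^p<\infty$ for some $p$.

For real $k\ge2$, call a function *$k$-smooth* if its derivative of order $m=\lceil k\rceil-1$ exists and is Hölder continuous with exponent $k-m$. Thus 2-smooth means that the gradient is Lipschitz.

**Assumption 2 ($k$-smooth).** Every $f_i$ is $k$-smooth.

**Assumption 3 (Confinement).** Outside some ball, $F$ is a positive multiple of $\|w\|^2$. Moreover, $\sup_{i,w}\|\nabla f_i(w)-\nabla F(w)\|<\infty$.

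These assumptions make the iterates bounded on every sample path. Indeed, once $\eta_t$ is small, every step taken outside a large ball decreases $\|w_t\|$. We say that SGD *converges* on a problem if $\nabla F(w_t)\to0$ with probability one from every starting point.

**Theorem 1.** *Let $2\le k<d$ and $\delta\in(0,1)$. Let Assumption 1 hold, with*

$$\sum_t\eta_t^{3-2/k}=\infty.$$

*There are $\sigma>0$, a $k$-smooth $F:\mathbb R^d\to\mathbb R$ equal to $\frac\sigma2\|w\|^2$ outside a ball, and a non-empty open set $O$, with the following property. Run Algorithm 1 on*

$$f_1(w)=F(w)+\sigma\langle w,e_d\rangle,\qquad f_2(w)=F(w)-\sigma\langle w,e_d\rangle$$

*from any $w_0\in O$. The iterates are always bounded, and with probability at least $1-\delta$,*

$$\limsup_t\|\nabla F(w_t)\|\ge\sigma,\qquad \limsup_tF(w_t)-\liminf_tF(w_t)\ge\sigma .$$

### 2.1 Problems With Lipschitz Gradients

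**Theorem 2 (Necessary and sufficient conditions).** *Let Assumption 1 hold. SGD converges on every problem in $\mathbb R^d$ that satisfies Assumption 2 with $k=2$ and Assumption 3 if and only if $d\le2$ or $\sum\eta_t^2<\infty$.*

Thus $\eta_t=(t+1)^{-1/2}$ always works in the plane and can fail in $\mathbb R^3$. The same is true of $\eta_t=((t+2)\ln(t+2))^{-1/2}$.

### 2.2 Problems With Higher Smoothness

**Theorem 3 (Smoothness threshold).** *Let $k\ge2$. SGD converges for every schedule satisfying Assumption 1 and every problem in $\mathbb R^d$ satisfying Assumptions 2 and 3 if and only if $k\ge d$. If $k<d$, it can fail for $\eta_t=(t+1)^{-1/3}$.*

**Remark 1.** For $d\ge3$ and $d-1<k<d$, our objective is $d-1$ times continuously differentiable. It is also coercive, has a Lipschitz gradient and has compact critical set. So "$d$ times differentiable" cannot be weakened to "$d-1$ times" in the convergence theorem of Jin et al. (2025).

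**Remark 2.** The quadratic outside the ball serves only to keep the iterates bounded. Replacing it by $2\sigma\sqrt{1+\|w\|^2}$ gives the same conclusions with stochastic gradients that are bounded on all of $\mathbb R^d$.

**Remark 3.** The objective depends on the schedule, and the noise has rank one. We make no claim about convergence in probability. For $k>2$ we do not prove that the exponent $3-2/k$ is optimal.

## 3 Construction of the Objective

SGD on $\sigma f_i$ with steps $\eta_t$ is SGD on $f_i$ with steps $\sigma\eta_t$. We therefore take $\sigma=1$ and assume $\eta_0\le\theta_0$, where $\theta_0$ is as small as needed. The recursion becomes

$$w_{t+1}=w_t-\eta_t\big(\nabla F(w_t)+\xi_te_d\big),\tag{3}$$

with independent uniform signs $\xi_t$. We call $e_d$ *vertical*, so the horizontal coordinates receive no noise. Constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $k$, $d$ and the order of any derivative being bounded.

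### 3.1 The Ratchet

Fix a smooth $\psi$ supported in $[-2,3]$ such that $\psi'\le0$ outside $(\frac14,\frac34)$ and $\psi'\le-1$ on $[-1,2]\setminus(\frac14,\frac34)$. Fix a smooth $g:\mathbb R\to[0,1]$ with $g(Y)+g(-Y)=1$ and $g=0$ on $[1,\infty)$. The ratchet with $M\ge2$ teeth is

$$\Phi_M(X,Y)=\sum_{j=0}^{M-1}\psi(X-j)\,g\big((-1)^jY\big).$$

On $[j,j+1]$, only term $j$ can increase in $X$, and the weights of two neighbouring terms sum to one. This gives two properties.

- **(R1)** If $X\in[j,j+1]$ with $0\le j<M$, then $-\partial_X\Phi_M\ge1$ whenever $X\notin(j+\frac14,j+\frac34)$ or $(-1)^jY\ge1$.
- **(R2)** If $X\notin(0,M)$, then $-\partial_X\Phi_M\ge0$.

Under gradient descent, $X$ therefore never falls back across an integer, and it advances when $Y$ has the right sign.

Let $C_1\ge1$ bound the first partial derivatives of $\Phi_M$ uniformly in $M$. Set

$$K=2(C_1+2),\qquad \varepsilon_0=\frac1{20(K+C_1)}.$$

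### 3.2 The Track

Put $\nu=(k+d)/2$, $N=2^d$ and $\rho=N^{-1/\nu}$. Since $\nu<d$, we have $\rho<\frac12$.

Consider a curve $\Gamma(x)=(\zeta(x),z(x))\in\mathbb R^{d-1}\times\mathbb R$ with $\|\zeta'\|=1$. Let $u_1,\dots,u_{d-2}$ be an orthonormal frame normal to $\zeta$ in $\mathbb R^{d-1}$, transported by $u_a'=-\langle u_a,\zeta''\rangle\zeta'$. For $q=(q_1,\dots,q_{d-2},y)$, define

$$\Theta(x,q)=\Big(\zeta(x)+\sum_aq_au_a(x),\ z(x)+y\Big).$$

**Lemma 1.** *There are a $k$-smooth function $W$ and constants $c_0,C_0$ with the following property. Take integers $n_0\ge C_0$, $n_i\ge n_{i-1}+C_0$ and $1\le m_i\le N^{n_i}/2$, with $\sum_{i\ge1}m_iN^{-n_i}=\infty$. Put $r_i=c_0\rho^{n_i}$. Then there are a bounded smooth curve $\Gamma$ and marks $X_0<X_1<\cdots$ such that the tubes*

$$\mathcal T_i=[X_{i-1},X_i+2r_i]\times[-2r_i,2r_i]^{d-1},\qquad X_{-1}:=X_0-2r_0,$$

*satisfy the following.*

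*(a) $|z'|\le\varepsilon_0$, and $3r_{i-1}+3r_i\le X_i-X_{i-1}\le C_0(1+m_ir_i)$ for $i\ge1$.*

*(b) $\Theta$ is injective on $\bigcup_i\mathcal T_i$. On $\mathcal T_i$ it is a diffeomorphism, the $j$-th derivatives of $\Theta$ and its inverse are $O(r_i^{1-j})$ for $j\ge1$, and $|\langle\sum_aq_au_a,\zeta''\rangle|\le\frac14$.*

*(c) Over $[X_i-3r_i,X_i+3r_i]$, the curve is a horizontal line and $W$ is constant on the tubes.*

*(d) On $\Theta(\mathcal T_i)$ we have $\|\nabla W\|\le C_0r_i^{\nu-1}$, except over intervals that we call* cliffs*. Over a cliff, $\Gamma$ is a horizontal segment of length 2. There $W$ is a fixed non-increasing function of $x$ alone, which falls from 1 to 0 within the middle half and has slope at most $-1$ at the midpoint. There are infinitely many cliffs.*

### 3.3 The Time Scales

Let $s_t=\sum_{j<t}\eta_j$ be the elapsed time. For a dyadic $\theta$, *level $\theta$* consists of the indices with $\theta/2<\eta_t\le\theta$. Write $T$ for its starting time and $D$ for its duration, which is the sum of its steps. Its length and force scales are

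$$\ell=\theta^{1/k},\qquad b=\theta/\ell=\ell^{k-1}.$$

Informally, a ratchet with teeth of length $\ell$ moves at speed of order $b$ against a slope of order $b$. During one level it gains height of order $Db^2$, and $\sum Db^2\asymp\sum\eta_t^{3-2/k}$. This explains the condition in Theorem 1.

**Lemma 2.** *Under the hypotheses of Theorem 1, for every integer $\Delta\ge21$ there are levels $\theta_1>\theta_2>\cdots$ such that $\sum_i\min\{1,D_ib_i^2\}=\infty$ and, with $T_0=D_0=0$,*

$$\theta_i\le2^{-\Delta}\theta_{i-1},\quad T_i\le3D_i,\quad T_{i-1}+D_{i-1}\le\frac{D_i}{100},\quad D_ib_i\ge\theta_i^{-1/4}.\tag{4}$$

Define $\ell_0,b_0$ from $\theta_0$ in the same way. Let $n_i$ be the least integer with $C_0r_i^{\nu-1}\le b_i/100$, so that $r_i^{\nu-1}\asymp b_i$. Since $\nu>k$, there is $\gamma\in(0,1)$ such that, for small $\theta_0$,

$$r_i/\ell_i\ge4\theta_i^{-\gamma}.\tag{5}$$

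Choose $\Delta$ large enough that $n_i\ge n_{i-1}+C_0$. For a small constant $c_*$, fixed in Lemma 7, let

$$m_i=\min\{N^{n_i}/2,\ \lfloor c_*D_ib_i/r_i\rfloor\}.$$

Because $N^{-n_i}\asymp r_i^\nu$, we have $m_iN^{-n_i}\asymp\min\{1,D_ib_i^2\}$. Hence Lemma 1 applies.

### 3.4 The Objective

For $i\ge1$, place $M_i=\lfloor(X_i-A_i)/\ell_i\rfloor$ teeth between

$$A_i=X_{i-1}+r_{i-1}\quad\text{and}\quad B_i=A_i+M_i\ell_i.$$

For $i\ge0$, put

$$E_i=X_i+0.98r_i,\qquad v_i=\frac{r_i}{T_{i+1}+D_{i+1}/3}.$$

Also set $B_0=E_{-1}=X_0$. By (4),

$$v_i\le3\theta_{i+1}^{1/4}b_{i+1}.\tag{6}$$

Between $B_i$ and $A_{i+1}$ the iterates will drift at the tiny speed $v_i$. This holds them back until the steps are small enough for the next, narrower tube.

The tube walls are given by

$$\Psi_i(s)=K\theta_i\Big(\sqrt{1+s^2/\ell_i^2}-1\Big).$$

They satisfy

$$|\Psi_i'|\le Kb_i,\qquad \operatorname{sign}(s)\Psi_i'(s)\ge(C_1+2)b_i\ \text{ for }|s|\ge\ell_i,\tag{7}$$

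$$\Psi_i\ge\Psi_{i+1},\qquad |\Psi_i'|\ge|\Psi_{i+1}'|.\tag{8}$$

To see (8), write $\Psi=K\ell^{k-2}s^2/(1+\sqrt{1+s^2/\ell^2})$ and $|\Psi'|=K\ell^{k-2}|s|/\sqrt{1+s^2/\ell^2}$. Both increase with $\ell$.

We also need three kinds of smooth cutoff.

- $\chi$ equals 1 on $[-1,1]^{d-1}$ and is supported in $(-2,2)^{d-1}$.
- $\beta$ is supported in $(-2,2)$ and has $\beta'=-1$ on $[-1,\frac32]$.
- $\omega_i$ falls from 1 to 0 on $[E_i,E_i+0.01r_i]$ along a fixed monotone profile, while $\omega_{i+1}=1-\omega_i$ rises there. It equals 1 between its rise and its fall, and 0 elsewhere. The first one, $\omega_0$, rises on $[X_0-1.5r_0,X_0-r_0]$.

In the coordinates $\Theta$, define

$$G_i=\chi\Big(\frac q{r_i}\Big)\Big[\omega_i(x)\sum_{a=1}^{d-1}\Psi_i(q_a)+\theta_i\Phi_{M_i}\Big(\frac{x-A_i}{\ell_i},\frac y{\ell_i}\Big)+v_ir_i\,\beta\Big(\frac{x-X_i}{r_i}\Big)\Big].$$

Here $q_{d-1}=y$, and the middle term is omitted for $i=0$. Extend $G_i$ by zero outside $\Theta(\mathcal T_i)$. Let $\vartheta$ be smooth, compactly supported and equal to 1 near the closure of the tubes. Our objective is

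$$F=\vartheta W+(1-\vartheta)\frac{\|w\|^2}2+\sum_{i\ge0}G_i.\tag{9}$$

**Lemma 3.** *$F$ is $k$-smooth, and $|G_i|+\|\nabla G_i\|\le Cb_i$.*

The starting set is

$$O=\Theta\big\{X_0+0.01r_0<x<X_0+0.02r_0,\ \|q\|_\infty<\ell_0\big\}.$$

## 4 Conclusion

Bounded iterates do not make square summability dispensable. For non-increasing schedules that are $p$-summable for some $p$, and objectives with Lipschitz gradients, it is exactly the right condition from dimension three on. Extra smoothness removes the need for it across all these schedules exactly when Sard's theorem applies. Our construction does not cover noise of full rank, and that case remains to be studied.

# Supplementary Material

## A Review of Useful Theorems

These results are used only for the positive halves of Theorems 2 and 3. In Facts 1 and 2, $F$ has a Lipschitz gradient and the gradient noise is a bounded martingale difference sequence.

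**Fact 1** (Bertsekas and Tsitsiklis, 2000, Proposition 3). If $F$ is bounded below and (2) holds, then $\nabla F(w_t)\to0$ almost surely.

**Fact 2** (Benaïm, 1999, Propositions 4.1, 4.2 and 6.4, Theorem 5.7). Suppose that Assumption 1 holds and the iterates are almost surely bounded. If the critical set of $F$ is compact and its image under $F$ has empty interior, then almost surely every limit point of $w_t$ is critical.

**Fact 3** (Bates, 1993). If $F:\mathbb R^d\to\mathbb R$ has locally Lipschitz derivatives of order $d-1$, where $d\ge2$, then its critical values have measure zero. For $d=1$ this holds for every continuously differentiable $F$.

## B Proofs of Lemmas 1, 2 and 3

### B.1 Proof of Lemma 1

**Cubes and arcs.** Let $Q=[-1,1]^d$. Its *children* $Q_1,\dots,Q_N$ are the cubes of half-side $\rho$ centred at $(\pm\frac12,\dots,\pm\frac12)$. Since $\rho<\frac12$, they are disjoint and interior to $Q$. Repeating the construction by scaling and translation gives cubes of every depth, with $Q$ at depth 0. The *entrance* and *exit* of a cube are the centres of its faces in the directions $-e_1$ and $e_1$.

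Choose disjoint smooth embedded arcs $P_0,\dots,P_N$, called *connectors*, as follows:

- $P_0$ joins the entrance of $Q$ to the entrance of $Q_1$.
- For $0<j<N$, $P_j$ joins the exit of $Q_j$ to the entrance of $Q_{j+1}$.
- $P_N$ joins the exit of $Q_N$ to the exit of $Q$.

Apart from their endpoints, they lie in the interior of $Q$ and avoid the children. Each begins and ends with a straight segment in direction $e_1$, and no tangent is vertical. Such arcs exist because $d\ge3$: take polygonal arcs in general position and round their corners.

Add a horizontal arc $P_*$ outside $Q$, from its exit to its entrance, with the same kind of ends. It contains the segment from $e_1+2e_2$ to $-e_1+2e_2$ and otherwise lies in $\{|\langle w,e_1\rangle|\ge1\}$.

The *ribbon* of an arc $P$ is $P+[0,\lambda]e_d$. Fix $\lambda$ so small that the ribbons are smoothly embedded and disjoint, and meet the boundaries of $Q$ and its children only at their ends.

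Finally, choose a smooth embedded *bypass* through the interior of $Q$ from $-e_1+\lambda e_d$ to $e_1+\lambda e_d$. It has the same kind of ends and no vertical tangent, and it avoids the children and the connectors. Every cube receives scaled copies of the connectors, their ribbons and the bypass.

**The function.** Let $S(w)$ be a smooth non-decreasing function of $\langle w,e_1\rangle$. It equals 0 when this coordinate is at most $-\frac12$, equals 1 when it is at least $\frac12$, and has slope at least 1 at zero. Let $S_j$ be its copy rescaled to $Q_j$. Choose a smooth $U$ such that

- $U=S$ outside $Q$ and near $\partial Q$;
- $U=(j-1+S_j)/N$ near $Q_j$;
- $U=j/N$ near the ribbon of $P_j$.

These prescriptions agree where they overlap, so $U$ exists. Put $\varphi=U-S$ and

$$W=S+\sum_{j\ge0}N^{-j}\sum_{Q'\text{ of depth }j}\varphi\Big(\frac{w-\operatorname{centre}(Q')}{\rho^j}\Big).$$

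The terms of depth $j$ have disjoint supports, and $N^{-j}=\rho^{j\nu}$. Their sum therefore has Hölder norm of order $k$ at most $C\rho^{j(\nu-k)}$. So $W$ is $k$-smooth.

By induction, $W$ on a cube of depth $n$ is a constant plus $N^{-n}$ times a rescaled copy of $W|_Q$. Hence $\|\nabla W\|\le C\rho^{n(\nu-1)}$ on that cube. Also, $W$ is constant within distance $c\rho^j$ of each connector ribbon of a cube of depth $j$. Near the ribbon of $P_*$ it equals $S$.

**The curve.** Lift $P_*$ and all connectors of cubes of depth less than $n$ by $\lambda\rho^ne_d$. Together with the bypasses of the cubes of depth $n$, they form a smooth closed curve $\Lambda_n$.

*Leg $i$* follows $\Lambda_{n_i}$ through $m_i$ consecutive cubes of depth $n_i$. It then enters the straight initial segment of the next connector, whose length is of order $\rho^{n_i}$. Place $X_i$ a quarter of the way along this segment. Over the third quarter, lower the curve from height $\lambda\rho^{n_i}$ to height $\lambda\rho^{n_{i+1}}$ along a fixed smooth profile. Then continue along $\Lambda_{n_{i+1}}$. Leg $i$ runs from $X_{i-1}$ to $X_i$, and leg 0 is just a straight piece of this kind on $\Lambda_{n_0}$.

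Parametrize the curve by horizontal arc length. It is made of scaled copies of finitely many arcs, together with the descents. So its slope is bounded, and its $j$-th derivative on leg $i$ is $O(\rho^{n_i(1-j)})$.

Consider two consecutive cubes of depth $n$ whose smallest common ancestor has depth $j$. The part of $\Lambda_n$ between them has length $O(\rho^j)$. Among $m$ consecutive cubes, this case occurs at most $1+mN^{j+1-n}$ times. Since $N\rho>1$, leg $i$ has length at most

$$C+Cm_i\rho^{n_i}+C\sum_{j<n_i}\rho^j\big(1+m_iN^{j+1-n_i}\big)\le C(1+m_i\rho^{n_i}).$$

Leg $i$ covers the fraction $m_iN^{-n_i}$ of a lap. The curve therefore makes infinitely many laps, and each lap crosses a cliff on $P_*$.

**Separation.** We claim that, if $x\in[X_{i-1},X_i+2r_i]$ and $x'>x$, then

$$\|\Gamma(x)-\Gamma(x')\|\ge c\min\{x'-x,\rho^{n_i}\}.\tag{10}$$

From $X_{i-1}$ onward, the curve lies in the union of the cubes of depth $n_i$, the ribbons of shallower cubes, and the ribbon of $P_*$. By scaling and compactness, two of these sets are at distance at least $c\rho^{n_i}$ unless they meet at an entrance or exit. Near such a meeting, all pieces of the curve are parallel straight lines.

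Leg $i$ covers at most half a lap, so it passes through each set at most once. Within one set, or two that meet, its own points satisfy (10) because the model arcs are embedded. It remains to compare $\Gamma(x)$ with later legs.

- Inside a ribbon, later legs are lower by at least $\lambda\rho^{n_i}/2$. The exception is the stretch just after $X_i$, up to the end of the descent. This stretch is a graph over a horizontal segment and satisfies (10) directly.
- Inside a cube of depth $n_i$, leg $i$ is the bypass. Later legs lie in the children or within $\lambda\rho^{n_{i+1}}$ of the connectors. For large $C_0$, they are at distance at least $c\rho^{n_i}$ from the bypass.

This proves (10).

**Coordinates.** Compress the vertical axis by a constant factor, in both $\Gamma$ and $W$, so that $|z'|\le\varepsilon_0$. Only the constants above change. Now take $c_0$ small.

Suppose $\Theta(x,q)=\Theta(x',q')$ with $x\le x'$, and let $i$ be the least index such that $x\in[X_{i-1},X_i+2r_i]$. By (10), $x'-x=O(c_0\rho^{n_i})$. On a box of that size, the derivative of $\Theta$ differs by $O(c_0)$ from a fixed matrix with bounded inverse. Hence $(x,q)=(x',q')$.

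The derivative bounds in (b) follow from those of $\Gamma$, the equation for the frame and the inverse function theorem. Parts (a), (c) and (d) follow from the properties already shown. ∎

### B.2 Proof of Lemma 2

Index all levels by $\theta=2^{-l}$, and let $R_l$ be the time at which level $l$ ends. Call a non-empty level *long* if $D_l\ge R_l/4$.

If level $l$ is not long, then $R_l\le\frac43R_{l-1}$. Since $b_l^2\le\frac12b_{l-1}^2$, this gives $R_lb_l^2\le\frac23R_{l-1}b_{l-1}^2$. The first non-empty level is long. Summing geometric series,

$$\sum_t\eta_t^{3-2/k}\le\sum_lR_lb_l^2\le3\sum_{l\text{ long}}R_lb_l^2\le12\sum_{l\text{ long}}D_lb_l^2.$$

Hence $\sum_{l\text{ long}}\min\{1,D_lb_l^2\}=\infty$.

Discard the levels with $D_lb_l<\theta^{-1/4}$. Since $b_l\le\theta^{1/2}$, each contributes at most $\theta^{1/4}$, so the sum still diverges. Also discard those with $\theta>2^{-\Delta}\theta_0$. List the remaining levels in order and keep one residue class of positions modulo $\Delta$ on which the sum diverges.

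A long level satisfies $T\le3D$ and multiplies $R$ by at least $\frac43$. Therefore

$$T_{i-1}+D_{i-1}\le4(3/4)^\Delta D_i\le D_i/100.\qquad∎$$

### B.3 Proof of Lemma 3

On the tube, $|\Psi_i|\le Cb_ir_i$ and $|\Psi_i^{(j)}|\le Cb_i\ell_i^{1-j}$ for $j\ge1$. The cutoffs vary on scales at least $cr_i\ge\ell_i$, and $v_i\le b_i$. The product and chain rules, with Lemma 1(b), give

$$|G_i|\le Cb_i,\qquad \|D^jG_i\|\le C\ell_i^{k-j}\quad(j\ge1).$$

Let $m=\lceil k\rceil-1$. The series $\sum G_i$ converges in $C^m$. The bounds for $j=m$ and $j=m+1$ show that the $D^mG_i$ have uniformly bounded Hölder seminorms with exponent $k-m$. Each point lies in at most two supports, so the sum has a finite seminorm too. ∎

## C Analysis for Algorithm 1

Write $w_t=\Theta(x_t,q_t)$, and let $y_t$ be the last coordinate of $q_t$. Call an index $t$ *safe* if, for some $i$,

$$E_{i-1}\le x_t<E_i,\qquad \|q_t\|_\infty\le r_i,\qquad \eta_t\le\theta_i.$$

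Throughout, $\theta_0$ is small, so $\theta_i\ll\ell_i\ll r_i$.

### C.1 One Step

**Lemma 4.** *At a safe index, $|x_{t+1}-x_t|\le C\eta_t$ and*

$$q_{t+1}=q_t-\eta_t(a_t+\xi_te_{d-1}),$$

*where $x_{t+1}$ and $a_t$ do not depend on $\xi_t$, and $\|a_t\|_\infty\le1$. Moreover:*

*(i) If $A_i\le x_t<B_i$, then $\|a_t\|_\infty\le(K+C_1+1)b_i$ and the tooth number $j_t=\lfloor(x_t-A_i)/\ell_i\rfloor$ does not decrease. If also $(-1)^{j_t}y_t\ge\ell_i$, then $x_{t+1}-x_t\ge\eta_tb_i/4$.*

*(ii) If $B_i\le x_t<A_{i+1}$, then $x_{t+1}-x_t\ge\eta_tv_i$. Equality holds when $X_i+0.01r_i\le x_t<E_i$.*

*(iii) Suppose $X_{i-1}+0.01r_{i-1}\le x_t<E_i$, or $X_0\le x_t<E_0$ when $i=0$. Then every coordinate with $|q_{t,a}|\ge\ell_i$ satisfies $\operatorname{sign}(q_{t,a})\,a_{t,a}\ge b_i$.*

*Proof.* Locally, $x$ and $q_1,\dots,q_{d-2}$ depend only on the horizontal position. They therefore receive no noise. Differentiating $\Theta$ gives

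$$\nabla x=\frac{(\zeta',0)}{1-\langle\sum_aq_au_a,\zeta''\rangle},\qquad \nabla q_a=(u_a,0),\qquad \nabla y=e_d-z'\nabla x.$$

By Lemma 1(b), $J=\|\nabla x\|^2\in[\frac12,2]$. Put $G=\sum G_j$.

*On the teeth.* Let $A_i\le x_t<B_i$ and drop the index $i$. The cutoffs on the active terms equal one, so by (6),

$$G_x=b\,\partial_X\Phi+O(\theta^{1/4}b),\qquad G_{q_a}=\Psi'(q_a)\ \ (a\le d-2),\qquad G_y=\Psi'(y)+b\,\partial_Y\Phi.$$

Away from the sloping part of a cliff, $\|\nabla W\|\le b/100$. The horizontal displacement is then $O(\eta_tb)$, and Taylor's formula gives

$$\frac{x_{t+1}-x_t}{\eta_t}=-J(G_x-z'G_y)-\langle\nabla x,\nabla W\rangle+O(\eta_tb^2/r)=-Jb\,\partial_X\Phi+e.$$

Here $|e|\le b/4$, because $J|z'G_y|\le2\varepsilon_0(K+C_1)b=b/10$ and the other errors total at most $b/50+o(b)$.

In the same way, $a_{t,a}=\Psi'(q_a)+e_a'$ with $|e'_a|\le b$ for $a\le d-2$. For the vertical coordinate, exactly,

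$$a_{t,d-1}=\Psi'(y)+b\,\partial_Y\Phi+\partial_dW+\frac{z(x_{t+1})-z(x_t)}{\eta_t}.$$

The last term is at most $\varepsilon_0(2C_1+1)b$ in absolute value. So $|a_{t,d-1}-\Psi'(y)|\le(C_1+1)b$.

On the sloping part of a cliff, the coordinates are Euclidean and $z'=0$. The only additional effect of $W$ is a forward increment of $x$, between $0$ and $C\eta_t$.

By (R1), a backward step can start only in the middle half of a tooth. Its length is $O(\theta b)<\ell/4$, so it stays in that tooth. The rest of (i) follows from (R1) and $J\ge\frac12$. Part (iii) on the teeth follows from (7).

*Between the teeth.* On $[B_i,A_{i+1})$, the coordinates are Euclidean and $W$ is constant. The force $-G_x$ is the sum of:

- the constant $v_i$;
- the tails of the two ratchets, which are non-negative by (R2);
- the term $-\omega_i'\sum_a(\Psi_i-\Psi_{i+1})(q_a)$, which is non-negative by (8).

For the last term we use that a safe point with $x\ge E_i$ has $\|q\|_\infty\le r_{i+1}$, so both cutoffs $\chi$ equal one. Only $v_i$ is present on $[X_i+0.01r_i,E_i)$. This proves (ii).

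On $[B_i,E_i)$, the vector $a_t$ consists of $\Psi_i'$ and a ratchet term of size at most $C_1b_i$. On $[X_i+0.01r_i,A_{i+1})$, it consists of a convex combination of $\Psi_i'$ and $\Psi_{i+1}'$, and a ratchet term of size at most $C_1b_{i+1}$. Now (7) and (8) give the remaining cases of (iii). ∎

### C.2 Timing

Let $t_0=0$. For $i\ge1$, let $t_i$ be the first index with $s_t\ge T_i+0.1D_i$. Let $\tau$ be the first index at which one of the following happens:

- **(F1)** the index is not safe;
- **(F2)** $t=t_i$ and $\|q_t\|_\infty>r_{i-1}/2$, for some $i\ge1$;
- **(F3)** $s_t=T_i+D_i$ and $x_t<B_i$, for some $i\ge1$.

We will show that $\mathbb P(\tau<\infty)\le\delta$.

**Lemma 5.** *For $i\ge1$ and $t\le\tau$:*

1. *If $s_t\ge0.1D_i$, then $x_t\ge X_{i-1}+0.01r_{i-1}$.*
2. *If $s_t<T_i+0.2D_i$, then $x_t<E_{i-1}$.*
3. *If $s_t\ge T_i+0.4D_i$, then $x_t\ge A_i$.*

*Proof.* Put $H=r_{i-1}/v_{i-1}=T_i+D_i/3\le\frac{10}3D_i$. Since (F3) has not occurred earlier, the point $B_{i-1}\ge X_{i-1}-0.01r_{i-1}$ is reached by time $D_i/100$. From there, the speed is at least $v_{i-1}$ up to $A_i$.

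Thus $X_{i-1}+0.01r_{i-1}$ is reached by time $0.01D_i+0.02H+1<0.1D_i$. Likewise, $A_i$ is reached by time $0.01D_i+1.01H+1<T_i+0.4D_i$. By Lemma 4, neither point is crossed backwards.

The first iterate beyond $X_{i-1}+0.01r_{i-1}$ is below $X_{i-1}+0.02r_{i-1}$. From there to $E_{i-1}$, the speed is exactly $v_{i-1}$. This takes time at least $0.96H\ge T_i+0.2D_i$. ∎

Part 2 shows that the requirement $\eta_t\le\theta_i$ never causes (F1). Parts 1 and 2 show that Lemma 4(iii), with index $i$, applies whenever $t_i\le t<\min\{t_{i+1},\tau\}$.

### C.3 Staying in the Tubes

Put $Z_*=\sum_t\exp(-\eta_t^{-\gamma}/2)$. This is finite by Assumption 1, and it decreases when the steps are scaled down.

**Lemma 6.** *The probability that $t_i<\tau\le t_{i+1}$ and (F1) or (F2) occurs at $\tau$ is at most*

$$d\,Z_*\exp(-\theta_i^{-\gamma}/2)+d\exp(-\theta_i^{-1/4}).$$

*Proof.* Fix a coordinate $q$ and drop the index $i$. An *excursion* is a maximal run of indices in $[t_i,\min\{t_{i+1},\tau\}]$ with $|q_t|\ge\ell$. Steps have size at most $2\theta\le\ell$. So the sign $\varsigma$ of $q$ is constant during an excursion, and any excursion starting after $t_i$ starts with $|q|\le2\ell$.

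For an excursion starting at index $j$, put $\alpha=b/\eta_j$. The process

$$\exp\Big(\alpha\Big[\varsigma(q_t-q_j)+\frac b2(s_t-s_j)\Big]\Big),\tag{11}$$

stopped when the excursion ends, is a supermartingale. Indeed, by Lemma 4(iii), its conditional growth factor is at most

$$\exp(-\alpha b\eta_t/2+\alpha^2\eta_t^2/2)\le1.$$

By the maximal inequality, the excursion gains $r/4$ with probability at most $\exp(-br/(4\eta_j))$. From (5) and $\eta_j\le\theta$,

$$\frac{br}{4\eta_j}\ge\frac{\theta^{1-\gamma}}{\eta_j}\ge\frac{\theta^{-\gamma}+\eta_j^{-\gamma}}2.$$

Summing over $j$, the probability that some excursion gains $r/4$ is at most $Z_*\exp(-\theta^{-\gamma}/2)$.

For $i\ge1$, an excursion may already be in progress at $t_i$, with $|q_{t_i}|\le r_{i-1}/2\le1$. By (11), the probability that it lasts until time $T_i+0.15D_i$ is at most

$$\exp\big(-\ell^{-1}(0.02\,bD-1)\big)\le\exp(-\theta^{-1/4}).$$

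Suppose that neither event occurs for any coordinate. During an initial excursion, $|q|\le r_{i-1}/2+r_i/4\le r_{i-1}$. By Lemma 5, this excursion ends before $x$ reaches $E_{i-1}$. Afterwards, $|q|\le2\ell_i+r_i/4\le r_i/2$. For $i=0$ the last bound holds from the start. Hence neither (F1) nor (F2) occurs. ∎

### C.4 Moving Along the Ratchet

**Lemma 7.** *If $c_*$ is small enough, the probability that (F3) occurs at $\tau$ with index $i$ is at most $\exp(-\theta_i^{-1/4})$.*

*Proof.* Drop the index $i$, and consider times between $T+0.4D$ and $T+D$. Say that the process is *active* at $t$ if $t<\tau$ and $x_t<B$. By Lemma 5, it is then on the teeth.

Put $Y_t=y_t/\ell$ and $h_t=\eta_tb/\ell\in(b^2/2,b^2]$. While the process is active,

$$Y_{t+1}=Y_t-h_t\bar a_t-(\eta_t/\ell)\xi_t,\qquad (\eta_t/\ell)^2\le h_t.$$

Here $|\bar a_t|\le\bar A:=K+C_1+1$, and $\bar a_t\operatorname{sign}(Y_t)\ge1$ when $|Y_t|\ge1$.

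Cut this period into consecutive blocks with $6\le\sum h_t\le7$. At least $Db/(15\ell)$ blocks end before time $T+D$.

*Return of $Y$.* Let $V=\cosh Y$. Since $\tanh1>3/4$ and $h_t$ is small,

$$\mathbb E[V_{t+1}\mid\text{past}]=\cosh(Y_t-h_t\bar a_t)\cosh(\eta_t/\ell)\le(1-h_t/5)V_t+Ch_t.$$

Let $V$ be the value at the start of a block. Let $V'$ be the value at its end, set to zero if the process is no longer active. Iterating gives $\mathbb E[V'\mid\text{past}]\le V/3+C$. So there is a constant $V_*\ge1$ with

$$\mathbb E[V'\mid\text{past}]\le\tfrac12\max\{V,V_*\}.\tag{12}$$

*Crossing a tooth.* Suppose a block starts on tooth $j$ with $V\le V_*$. Then $|Y|\le Y_*:=\operatorname{arccosh}V_*$. Put $\varsigma=(-1)^j$ and $R=\bar A+Y_*+5$.

Consider the law $\mathbb Q$ under which the signs in the block are independent and $-\varsigma\xi_t$ has mean $Rb$. Let $\mathcal E$ be the event that all partial sums of

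$$(\eta_t/\ell)(-\varsigma\xi_t-Rb)$$

in the block have absolute value at most 4. Their total variance is at most 7, so Kolmogorov's inequality gives $\mathbb Q(\mathcal E)\ge\frac12$. The block has at most $14/b^2$ steps. By Cauchy–Schwarz,

$$\mathbb P(\mathcal E)\ge\frac{\mathbb Q(\mathcal E)^2}{\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2}\ge\frac14(1+R^2b^2)^{-14/b^2}\ge\frac14e^{-14R^2}=:\pi_0.$$

Let $\bar s$ be the sum of the $h_t$ since the start of the block. On $\mathcal E$, while the process is active,

$$\varsigma Y\ge-Y_*+(R-\bar A)\bar s-4,$$

which is at least 1 once $\bar s\ge1$. By Lemma 4(i), $x/\ell$ then advances at rate at least $\frac14$ while it is on tooth $j$. More than four units of $\bar s$ remain. So on $\mathcal E$ the process crosses the tooth or ceases to be active.

*Combining the two estimates.* Put $\epsilon=\pi_0/(4V_*)$. At block boundaries, define

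$$Z=\mathbf 1_{\text{active}}\,2^{-j}(1+\epsilon V),$$

where $j$ is the current tooth number, which never decreases. Let $Z'$ be the next value.

If $V\le V_*$, then (12) and the crossing estimate give

$$\mathbb E[Z'\mid\text{past}]\le2^{-j}(1-\pi_0/2+\epsilon V_*)\le(1-\pi_0/4)Z.$$

If $V>V_*$, then

$$\mathbb E[Z'\mid\text{past}]\le2^{-j}(1+\epsilon V/2)\le(1-\epsilon/4)Z.$$

Initially $Z\le2e^{1/\ell}$, and $Z\ge2^{-M_i}$ while the process is active. By Lemma 1(a), $M_i\le C_0(1+c_*Db)/\ell$. The probability of being active after the last block is therefore at most

$$2\exp\Big(\frac1\ell\Big[1+C_0+C_0c_*Db-\frac\epsilon{60}Db\Big]\Big).$$

Take $c_*=\epsilon/(120C_0)$. Since $Db\ge\theta^{-1/4}$, this is at most $\exp(-\theta^{-1/4})$ for small $\theta_0$. Finally, (F3) at $\tau$ requires the process to be active at the end of every block. ∎

### C.5 Proofs of the Theorems

*Proof of Theorem 1.* The function (9) is $k$-smooth and quadratic outside a ball, so the iterates are always bounded.

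We have $\tau>0$ and $\theta_i\le2^{-i}\theta_0$. The bounds of Lemmas 6 and 7 therefore have a sum over $i$ that tends to zero with $\theta_0$. Choose $\theta_0$ so that this sum is at most $\delta$.

On $\{\tau=\infty\}$, the iterates stay in the tubes and pass every $B_i$. Their increments in $x$ tend to zero. So they cross infinitely many cliffs, and come within $o(1)$ of the start, the midpoint and the end of each.

At these points, $W$ equals 1 at the start, has gradient norm at least 1 at the midpoint, and equals 0 at the end. By Lemma 3, the contribution of $\sum G_i$ to the value and the gradient tends to zero along the trajectory. Hence

$$\limsup\|\nabla F(w_t)\|\ge1,\qquad \limsup F(w_t)\ge1,\qquad \liminf F(w_t)\le0.$$

Multiplying the objective by $\sigma$ undoes the normalization of Section 3. ∎

*Proof of Theorem 2.* If $\sum\eta_t^2<\infty$, apply Fact 1. If $d\le2$, Fact 3 shows that the critical values have measure zero, and Fact 2 applies. In all other cases, Theorem 1 with $k=2$ gives a counterexample. ∎

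*Proof of Theorem 3.* If $k\ge d$, apply Facts 3 and 2. If $k<d$, the schedule $\eta_t=(t+1)^{-1/3}$ satisfies Assumption 1. It has $\sum\eta_t^{3-2/k}=\infty$, so Theorem 1 gives a counterexample. ∎
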